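# GEOMETRIC CONVERGENCE OF FINITE HORIZON APPROXIMATIONS FOR ALMOST ALL INFINITE HORIZON LINEAR PROGRAMS WITH FINITE VALUE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grinold proved that a sequence of $T$ period linear programs approximates a stationary discounted infinite horizon linear program, but gave no rate. This paper shows that the error decreases geometrically in $T$ for Lebesgue almost every program with a finite optimal value. The rate holds on the relative interior of the domain of the value function, under Grinold's assumptions and an explicit, generically satisfied nonresonance condition. No boundedness, recourse or Slater condition is required. Without nonresonance, convergence can be arbitrarily slow.

## 0. INTRODUCTION

This paper asks how long a horizon is needed to solve an infinite horizon linear program to accuracy $\varepsilon$. There are three conclusions: (1) for almost all data with a finite optimal value, $O(\log(1/\varepsilon))$ periods suffice; (2) on an open set of data that many are needed; (3) the exceptional data admit no common rate.

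Let $A$ and $K$ be $m\times n$ matrices and $0<\alpha<1$. A *program from* $s$ is a sequence $x_t\ge0$ with

$$Ax_0=s,\qquad Ax_t=b+Kx_{t-1}\quad(t\ge1).\tag{1}$$

Its value is $\liminf_T\sum_0^T\alpha^tpx_t$, and it is *$\alpha$-convergent* if $\sum\alpha^t|x_t|<\infty$. Let $V(s)$ be the supremum of the values of programs from $s$. The set $\operatorname{dom}V=\{s: V(s)>-\infty\}$ is convex.

The $T$ period problem of Grinold [6] maximizes $\sum_0^T\alpha^tpx_t$ over $x_0,\dots,x_T\ge0$, subject to (1) for $t<T$ and

$$(A-\alpha K)x_T=\frac b{1-\alpha}+Kx_{T-1}.\tag{2}$$

Its value is $V^T(s)$, taken to be $-\infty$ if it is infeasible. The main result of [6], theorem 2, states that $V^T(s)\downarrow V(s)$ and that optimal solutions converge along subsequences, under assumptions I–III recalled below.

Section one introduces the nonresonance assumption IV and proves that it is generic. Sections two and three show that, under IV, a program of length $T$ can be continued forever after a geometrically small change in its early decisions, its initial state and its value. Section four deduces the main results. Theorem 2 gives $V^T(s)-V(s)=O(\rho^T)$, $\rho<1$, on the relative interior of $\operatorname{dom}V$ under II–IV. Theorem 3 shows that this covers almost every problem with a finite value. Section five gives lower bounds, and the appendix proves four lemmas on difference equations. The ratio $\rho$ is not computed explicitly, and on the relative boundary of $\operatorname{dom}V$ the estimate holds only after a small change of state.

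Grinold's approximation was developed further in [7], [8] and [16], and related convergence theorems appear in Flåm and Wets [4]. I know of no rate in this generality. When decisions are bounded and every decision has a feasible continuation, as in Ju and Lan [11], discounting gives an error $O(\alpha^T)$. Control theory provides geometric rates when the optimal cost is bounded by a multiple of the stage cost, or under related stabilizability conditions [5], [9]. The closest results on feasibility are those of Cwikel and Gutman [3] and Liu and Ozay [13]. They prove geometric convergence of backward reachable sets, for compact constraints and under a controllability or interiority condition. The programs treated here can be unbounded, can have dead ends, and can have variables that are forced to decay at several different rates.

Several ideas are borrowed. Enlarging a small margin by repeated convex combination comes from [3] and [13]. The treatment of polynomial matrices follows [14]. The levels of section one combine von Neumann expansion factors [12] with a reduction in the spirit of [2]. The choice of stopping time in theorem 1 is a familiar device in receding horizon control; compare [9].

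Vector inequalities are componentwise, and $>$ is strict in every component. The vector $e$ consists of ones, $|x|$ is the sum of absolute values, and $x^+$, $x^-$ are positive and negative parts. For sequences,

$$(\sigma x)_t=x_{t+1},\qquad \|x\|_\gamma=\sup_{t\ge0}\gamma^{-t}|x_t|,\qquad [x]_\tau=\sum_{\tau\le t<\tau+L}|x_t|,$$

where the fixed integer $L$ exceeds the degrees of all polynomial matrices used. The letters $C$ and $c$ denote positive constants that may change from line to line. Equations are numbered by section.

## 1. ASSUMPTIONS

This section states the assumptions and shows that the new one holds for almost all data. The first three are from [6].

**I:** There is an $\alpha$-convergent program from $s$.

**II:** For each $0<\lambda\le\alpha$ there are $u$ and $v>0$ with $u(A-\lambda K)=p+v$.

**III:** The same holds for $\lambda=0$.

Theorem 1 of [6] states that, under II and III, a program that is not $\alpha$-convergent has value $-\infty$. Thus I says that $s\in\operatorname{dom}V$. This is the only use of III, so the alternative forms of III in [6] serve equally well.

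Append to $x_t$ a constant coordinate, equal to one for a program. The equations (0:1) for $t\geq1$ become $P(\sigma)x=0$, where

$$P(\mu)=\begin{pmatrix}\mu A-K&-b\\0&\mu-1\end{pmatrix}.$$

A *solution* of a polynomial matrix $R$ is a sequence $x$, of any sign, with $R(\sigma)x=0$. Unimodular row operations preserve solutions. After such operations and the deletion of zero rows, $R$ has independent rows over $\mathbb R(\mu)$. This is assumed of every matrix below except $P$ itself.

The *modes* of $R$ are the roots, with multiplicity, of the greatest common divisor of its maximal minors. They are the points where $R(\mu)$ loses rank. A matrix without rows has no modes.

For $\gamma>0$, let $S(R,\gamma)$ be the union of the supports of all $\xi\ge0$ with $R(\gamma)\xi=0$. Call $\gamma$ a *growth factor* if this set is nonempty. Growth factors form a closed subset of $(0,\infty)$.

For any set $S$ of columns, unimodular row operations give

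$$R\sim\begin{pmatrix}F&*\\0&R/S\end{pmatrix},$$

where $F$ occupies the columns $S$ and both diagonal blocks have independent rows. The diagonal blocks are unique up to unimodular row operations.

The columns of $P$ are now sorted into levels. Let $R^0$ be $P$ reduced to independent rows, $\gamma_0=1/\alpha$, and $S_0=\emptyset$. Given $R^i,\gamma_i,S_i$, put $Z_i=S(R^i/S_i,\gamma_i)$ and write

$$R^i\sim\begin{pmatrix}B^i&*\\0&R^{i+1}\end{pmatrix},\qquad B^i=\begin{pmatrix}F^i&*\\0&H^i\end{pmatrix},\tag{1}$$

with $F^i$ on the columns $S_i$ and $H^i$ on the columns $Z_i$. Blocks may be empty. If $R^{i+1}$ has a growth factor in $(0,\gamma_i]$, let $\gamma_{i+1}$ be the largest and put $S_{i+1}=S(R^{i+1},\gamma_{i+1})$. Otherwise stop, and put $k=i$, $\gamma_{k+1}=0$.

Every level $i\geq1$ uses a column, so $k\le n+1$. By construction $F^i(\gamma_i)$ and $H^i(\gamma_i)$ have strictly positive null vectors.

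**IV:**

(i) For $0\le i\le k$, $H^i$ has no mode of modulus $\gamma_i$.

(ii) For $1\le i\le k$, $F^i$ has at most one mode of modulus $\gamma_i$.

(iii) For $1\le i\le k$, $R^i$ has no solution $\gamma_i^t(y+ty')$ with $y,y'\ge0$ and $y'\ne0$.

Under IV(i) at level $i$, the matrix $H^i(\gamma_i)$ is onto. A nonnegative null vector of $R^{i+1}(\gamma_i)$ therefore extends to a null vector of $(R^i/S_i)(\gamma_i)$. Adding a positive null vector of $H^i(\gamma_i)$ makes the extension nonnegative. By the definition of $Z_i$, the original vector is zero. Hence

$$\gamma_{i+1}<\gamma_i,\quad\text{and } R^{i+1}\text{ has no growth factor in }(\gamma_{i+1},\gamma_i].\tag{2}$$

The following sufficient condition does not refer to the levels.

**IV\*:** No nonzero minor of $P$ has a root of modulus $1/\alpha$. Every positive root of such a minor is simple and is the only root of that minor with its modulus.

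**Proposition 1:** IV\* implies IV.

**Proof:** Since $P=UR^0$ for a polynomial matrix $U$ with independent columns, each nonzero maximal minor of $R^0$ divides a nonzero minor of $P$. By (1), so does each nonzero maximal minor of $R^i$, and each product of nonzero maximal minors of $F^i$ and $H^i$. This gives IV(i) at level zero.

Let $i\ge1$, and assume IV(i) at level $i-1$. Write $R=R^i$ and $\gamma=\gamma_i$. By (2), $R$ has no growth factor just above $\gamma$. If $F^i(\gamma)$ were onto, its positive null vector would persist for nearby $\mu$. Thus $\gamma$ is a mode of $F^i$, and IV\* gives (i) and (ii).

Suppose $\gamma^t(y+ty')$ violates (iii), with $y'_j>0$. Order the field $\mathbb R(\mu)$ by signs just to the right of $\gamma$. Gordan's theorem, valid in any ordered field, gives a strictly positive vector in the row space of $R$. This vector is a sum of nonnegative vectors of minimal support in the row space [15]. One of them, $g$, has $g_j>0$.

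By Cramer's rule, $g$ can be scaled to equal, up to sign, a row of $\operatorname{adj}(R_J)R$ for a column basis $J$. Then $g(\sigma)$ annihilates all solutions, and the entries of $g$ are maximal minors up to sign. Consequently

$$g(\gamma)y'=0,\qquad g(\gamma)y+\gamma g'(\gamma)y'=0.$$

Now $g(\gamma)\ge0$, so the first equation makes $g(\gamma)$ vanish on the support of $y'$. On that support $g'(\gamma)\ge0$, and $g_j'(\gamma)>0$ because the root is simple. This contradicts the second equation. ||

**Proposition 2:** Fix any $A,K,b,\alpha$. For almost every diagonal matrix $D$, IV\* holds when $K$ is replaced by $K+AD$. In particular, for any $A,b,\alpha$, it holds for almost every $K$.

**Proof:** Let $d$ be the diagonal of $D$. A minor that is not identically zero has the form $f(\mu e-d)$ or $(\mu-1)f(\mu e-d)$, where $f$ has degree at most one in each variable. Such an $f$ has no repeated factor. By a linear change of variables and Gauss's lemma, $f(\mu e-d)$ has no repeated factor in $\mathbb R(d)[\mu]$. So for almost every $d$, all these polynomials in $\mu$ are nonzero and have simple roots.

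Fix such a $d$. Replacing $d$ by $d+\delta e$ adds $\delta$ to every root. If $r$ is a real root and $z\ne r$ is another root, then $|z+\delta|=r+\delta$ holds for at most one $\delta$. Also $|z+\delta|\in\{1,1/\alpha\}$ holds for finitely many $\delta$, for any root $z$. Thus IV\* fails at only finitely many points of this line.

The failure set is semialgebraic, hence measurable, and Fubini's theorem gives the first claim. Applying Fubini's theorem to the pairs $(K,D)$ gives the second. ||

## 2. REDUCTION OF GROWTH

This section separates one level of a solution from the slower levels. Assumption IV is in force here and in section three.

A *family* is a collection of sequences, each labelled with a horizon $T$. Constants are uniform over the family, and assertions concern large $T$. The following terms are used.

- A quantity is *negligible* if it is $O(\rho^T)$ for some $\rho<1$.
- A family $x$ is *small* if $\max_{t\le cT}|x_t|$ is negligible for some $c>0$.
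- Families are *equivalent*, $x\approx y$, if $x-y$ is small.
- A family is *almost nonnegative* if $x^-$ is small.
- A family has *rate* $\gamma$ if $\|x\|_\gamma\le C$.

If $\|x\|_\beta$ is negligible for some $\beta>0$, then $x$ is small. Conversely,

$$x\text{ small with rate below }\beta\ \Longrightarrow\ \|x\|_\beta\text{ negligible}.\tag{1}$$

To see this, use smallness for $t\le cT$ and the rate for $t>cT$, with $c$ sufficiently small.

Replacing $x_t$ by $\gamma^{-t}x_t$ divides all rates, modes and growth factors by $\gamma$, and preserves signs and smallness. This is called *rescaling*.

**Proposition 3:** Let $0<\gamma'\le\gamma$, and suppose $R$ has no growth factor in $[\gamma',\gamma]$. An almost nonnegative family of solutions with rate $\gamma$ is equivalent to a family of solutions with rate below $\gamma'$.

**Proof:** Otherwise the infimum of the rates of equivalent families of solutions lies in $[\gamma',\gamma]$. Rescale it to one. Gordan's theorem gives $u$ with $uR(1)>0$. Let $\lambda$ be given by lemma 3 for $g=uR$, and choose $1<\beta<1/\lambda$.

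Take an equivalent family $x$ with rate below $\beta$. Letting $N\to\infty$ in lemma 3 gives

$$|x_t|\le C\lambda^t+C\|x^-\|_\beta\,\beta^t.$$

By (1), $\|x^-\|_\beta$ is negligible, so $|x_t|\le C\lambda^t$ for $t\le cT$. Lemma 4 gives an equivalent family with rate below one, a contradiction. ||

For $1\le i\le k+1$, consider the following property.

**$(E_i)$:** Every almost nonnegative family of solutions of $R^i$ with rate below $\gamma_{i-1}$ is equivalent to a family of nonnegative solutions with rate below $\gamma_{i-1}$.

Solutions of $B^i$ are regarded as solutions of $R^i$ that vanish off $S_i\cup Z_i$.

**Proposition 4:** Let $0\le i\le k$, assume $(E_{i+1})$, and rescale so that $\gamma_i=1$. Let $\beta>1$ be sufficiently close to one. If $x$ is an almost nonnegative family of solutions of $R^i$ with rate below $\beta$, then $x\approx z+w$, where

(i) $z$ solves $R^i$, has rate below one, and is nonnegative off $S_i\cup Z_i$;

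(ii) $w$ solves $B^i$ and has rate $\beta$.

**Proof:** By (1:2) and closedness, $R^{i+1}$ has no growth factor in $[1,\beta]$. Also $\beta$ is not the modulus of a mode of $B^i$.

Let $\bar x$ be the restriction of $x$ to the columns of $R^{i+1}$. Proposition 3 and $(E_{i+1})$ give nonnegative solutions $\bar z\approx\bar x$ with a rate $\gamma<1$. Increase $\gamma$ if necessary so that it is not the modulus of a mode of $B^i$. Lemma 1, rescaled, extends $\bar z$ to a solution $z$ of $R^i$ with rate $\gamma$.

By (1), $\|\bar x-\bar z\|_\beta$ is negligible. Lemma 1 extends $\bar x-\bar z$ to a solution $d$ with $\|d\|_\beta$ negligible. Put $w=x-z-d$. ||

## 3. CONTINUATION OF FINITE PROGRAMS

This section restores nonnegativity one level at a time. The main step moves a solution gradually onto a balanced growth path. Each portion already moved supplies the margin needed to move a slightly larger portion.

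**Proposition 5:** Let $1\le i\le k$, and rescale so that $\gamma_i=1$.

(i) For every $0<\lambda<1$, $B^i$ has a bounded solution $\eta$ with $\eta_t\ge\lambda^te$.

(ii) There are $C$ and $\theta<1$ with the following property for large $N$. If $w$ solves $B^i$, and $w_t\ge0$, $|w_t|\le M$ for $N\le t\le4N$, then $B^i$ has a solution $y$ with

$$y_t\ge w_t1_{t<N},\qquad |y_t-w_t1_{t<N}|\le CM\quad\text{for all }t,$$

$$|y_t-w_t|\le CM\theta^N\quad\text{for }t\le N/2.$$

**Proof:** Drop the index $i$ and take $M=1$. Let $\xi$ be a null vector of $B(1)$ that is positive on $S$ and zero on $Z$.

*Step 1: a balance equation.* By IV(iii), the system

$$B(1)y'=0,\qquad B'(1)y'+B(1)y=0,\qquad y,y'\ge0,\quad y'\ne0$$

is infeasible. Farkas' lemma gives $u_0,u_1$ with

$$a=u_0B(1)\ge0,\qquad u_0B'(1)+u_1B(1)>0.$$

Every nonnegative null vector of $B(1)$ vanishes on $Z$, so some $\bar uB(1)\ge0$ is positive on $Z$. Add a small multiple of $\bar u$ to $u_0$. Then $a$ is positive on $Z$, and it vanishes on $S$ because $a\xi=0$.

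Write $(u_0+(\mu-1)u_1)B(\mu)=a+(\mu-1)g(\mu)$. Then $g(1)>0$, and every solution $x$ of $B$ satisfies

$$(g(\sigma)x)_{t+1}=(g(\sigma)x)_t-ax_t.\tag{1}$$

Normalize $g(1)\xi=1$ and put $q=g(\sigma)w$. The sequence $q$ is nonincreasing on $[N,4N]$.

*Step 2: stopped solutions.* The vector $F'(1)\xi$ is not in the range of $F(1)$. Otherwise there would be a solution $y+t\xi$ supported on $S$, and adding a multiple of $\xi$ would contradict IV(iii). Thus 1 is a mode of $F$. By IV(ii) it is simple and is the only mode on the unit circle. It follows that the polynomial matrix

$$\big[\,F(\mu),\ F(\mu)\xi/(\mu-1)\,\big]$$

has full row rank on the unit circle.

Let $\lambda<1$ be close to one and $|f_t|\le\lambda^{|t-\tau|}$. Apply lemma 1 to this matrix to obtain $(x',x'')$. Then $x_t=x'_t+\xi\sum_{j<t}x''_j$ satisfies

$$F(\sigma)x=f,\qquad x_t=r\xi1_{t\ge\tau}+O(\lambda^{|t-\tau|}),\qquad |r|\le C.\tag{2}$$

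For (i), take the solution of $H$ in lemma 2(i) with $\tau=0$, extend it to $S$ by (2), and add a large multiple of $\xi$.

Now fix $\lambda$. Apply lemma 2(ii) to $w^Z$, the part of $w$ on $Z$, and use (2) to correct the remaining equations. This gives solutions

$$y^\tau_t=w_t1_{t<\tau}+r_\tau\xi1_{t\ge\tau}+d^\tau_t,\qquad |r_\tau|\le C[w]_\tau,\quad |d_t^\tau|\le C[w]_\tau\lambda^{|t-\tau|}.\tag{3}$$

On $Z$ one has, more precisely, $0\le d^\tau_t\le C[w^Z]_\tau\lambda^{|t-\tau|}e$.

Let $N\le\tau\le2N$. By (1), $[w^Z]_\tau\le C(q_\tau-q_{\tau+L})$. The sequence $g(\sigma)y^\tau$ starts at $q_0+O([w]_\tau\lambda^\tau)$ and tends to $r_\tau$. Summing (1) for $y^\tau$ gives

$$r_\tau\ge q_\tau-C(q_\tau-q_{\tau+L})-C[w]_\tau\lambda^N.\tag{4}$$

*Step 3: good stopping times.* Let $\nu^2$, with $0<\nu<1$, be the decay ratio given by lemma 3 for $g$. Define

$$Q_N=\max(1,q_N),\qquad Q_{t+1}=\max(\nu Q_t,q_{t+1})\quad(N\le t<3N).$$

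Then $Q$ is nonincreasing, $\nu^{t-N}\le Q_t\le C$, and $q_j^+\le Q_j\le\nu^{-|t-j|}Q_t$. Lemma 3 on $[N,3N]$ gives $|w_t|\le CQ_t$ for $N\le t\le2N+L$. Hence

$$[w]_\tau\le CQ_\tau\qquad(N\le\tau\le2N).\tag{5}$$

Let $l=\lfloor N/L\rfloor$ and $0<\kappa<1-\nu$. Call $\tau=N+jL$, $0\le j<l$, *good* if $Q_{\tau+L}>(1-\kappa)Q_\tau$. At a good time $Q_{\tau+L}=q_{\tau+L}$, so

$$(1-\kappa)Q_\tau<q_{\tau+L}\le q_\tau\le Q_\tau.$$

Fix $\kappa$ small. By (4) and (5), $r_\tau\ge Q_\tau/2$ at every good time, for large $N$.

List the good times as $\tau_0<\dots<\tau_{G-1}$, and put $\tau_G=N+lL$. Each of the other $l-G$ times reduces $Q$, so

$$Q_{\tau_G}\le C(1-\kappa)^{l-G}.\tag{6}$$

*Step 4: mixing.* For $0<\delta\le\lambda^{-1/2}-1$, put

$$\pi_j=\varepsilon\delta(1+\delta)^j/Q_{\tau_j}\quad(0\le j\le G),\qquad y=\varepsilon\xi+\sum_j\pi_jy^{\tau_j},$$

where $\varepsilon>0$ makes $\sum\pi_j=1$. With $\phi_t=\sum_{\tau_j>t}\pi_j$,

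$$y_t-\phi_tw_t=\Big(\varepsilon+\sum_{\tau_j\le t}\pi_jr_{\tau_j}\Big)\xi+\sum_j\pi_jd_t^{\tau_j}.\tag{7}$$

Let $G_t$ count the good times not exceeding $t$. The term $j=G$ enters the first sum only if $G_t=G$. The coefficient of $\xi$ is therefore at least

$$\varepsilon+\tfrac\varepsilon2\big((1+\delta)^{G_t}-1\big)-C\varepsilon\delta(1+\delta)^{G_t}\ \ge\ \varepsilon(1+\delta)^{G_t}\big(\tfrac12-C\delta\big).$$

Since $|t-\tau_j|\ge|j-G_t|-1$, (3) and (5) bound the norm of the last sum in (7) by $C\varepsilon\delta(1+\delta)^{G_t}$. These constants do not depend on $\delta$. Fix $\delta$ so small that (7) is nonnegative on $S$. It is nonnegative on $Z$ because each $d^\tau$ is.

From $\pi_G\le1$ and (6),

$$\varepsilon\le C\max\{1-\kappa,(1+\delta)^{-1}\}^l.$$

The norm of (7) is at most $C$ for all $t$, and at most $C\varepsilon+C\lambda^{N/2}$ for $t\le N/2$. Finally $0\le\phi_t\le1$, with $\phi_t=1$ for $t<N$ and $\phi_t=0$ for $t\ge2N$. This proves (ii). ||

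**Proposition 6:** $(E_i)$ holds for $1\le i\le k+1$.

**Proof:** Use downward induction. The matrix $R=R^{k+1}$ has no growth factor in $(0,\gamma_k]$. If it has no columns there is nothing to prove. Otherwise apply Gordan's theorem in $\mathbb R(\mu)$, ordered by signs just above zero. It gives a polynomial row $u$ with

$$(uR)_j=\mu^{l_j}g_j(\mu),\qquad g_j(0)>0.$$

For a solution $x$, put $z_{t,j}=x_{t+l_j,j}$. Then $g(\sigma)z=0$. Isolating $g(0)z_t$ gives a constant $C_0\ge1$ such that

$$\|z\|_\beta\le C_0\beta\|z\|_\beta+C_0\|z^-\|_\beta\qquad(0<\beta\le1).$$

Take $\beta=1/(2C_0)$. By proposition 3, the given family $x$ may be assumed to have rate below $\beta$. Then $\|z\|_\beta$ is negligible by (2:1).

With $l=\max l_j$, it follows that $x\approx x1_{t<l}$. The latter family violates only negligibly the finitely many linear conditions that define nonnegative solutions vanishing for $t\ge l$. Hoffman's theorem [10] bounds the distance to a nonempty polyhedron by a constant times the violation. This gives $(E_{k+1})$.

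Now let $1\le i\le k$, assume $(E_{i+1})$, and rescale so that $\gamma_i=1$. Choose $\beta$ as in proposition 4, with $\beta^4\theta<1$ and $\beta^8<\gamma_{i-1}$. By (1:2) and proposition 3, $x$ may be assumed to have rate below $\beta$. Write $x\approx z+w$ as in proposition 4.

Choose $\lambda<1$ above the rate of $z$, and take $\eta$ from proposition 5(i). For $N=\lfloor cT\rfloor$ with $c$ small,

$$\varepsilon=\lambda^{-4N}\max_{t\le4N}|(z_t+w_t)^-|+\sup_{t\ge N}\lambda^{-t}|z_t|$$

is negligible. Its definition ensures that

$$z+w+\varepsilon\eta\ge0\ \ (t\le4N),\qquad z+\varepsilon\eta\ge0\ \ (t\ge N),\qquad w+\varepsilon\eta\ge0\ \ (N\le t\le4N).$$

Apply proposition 5(ii) to $w+\varepsilon\eta$, with $M=C\beta^{4N}$, to obtain $y$. The solution $z+\varepsilon\eta+y$ is nonnegative. It is equivalent to $x$ because $\beta^4\theta<1$. It is $O(\beta^t)$ for $t\le N/2$ and $O(\beta^t+\beta^{4N})$ afterwards, so it has rate $\beta^8<\gamma_{i-1}$. ||

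**Theorem 1:** Assume IV, and let $\hat v>0$ be a row vector with $n+1$ entries. There are $C$, $c>0$ and $\rho<1$ with the following property. Suppose $x_0,\dots,x_{T-1}\ge0$ satisfy $(P(\sigma)x)_t=0$ for $t\le T-2$, and put $M=\sum_{t<T}\alpha^t\hat vx_t$. Then $P$ has a nonnegative solution $y$ with

$$\max_{t\le cT}|y_t-x_t|\le CM\rho^T,\qquad \sum_0^\infty\alpha^t\hat vy_t\le M(1+C\rho^T).$$

**Proof:** By homogeneity take $M=1$. For bounded $T$, $y=0$ suffices. Extend each admissible $x$ by zeros, and regard all of them as one family. Rescale so that $\gamma_0=1$, which removes the factors $\alpha^t$.

Lemma 4 and propositions 4 and 6 give $x\approx z+w$. Here $z$ has rate below one and is nonnegative off $Z_0$, and $w$ solves $H^0$. Choose $\lambda<1$ close to one and above the rate of $z$. For $N=\lfloor cT\rfloor$ with $c$ small,

$$\varepsilon=\lambda^{-2N}\max_{t\le2N}|x_t-z_t-w_t|+\sup_{t\ge N}\lambda^{-t}|z_t|$$

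is negligible.

Take $\eta$ from lemma 2(i) for $H^0$, centred at time zero. For $N\le\tau\le2N-L$, take $d$ from lemma 2(ii). Then

$$y=z+\varepsilon\eta+w1_{t<\tau}+d$$

is a nonnegative solution. Since $[w]_\tau\le[x]_\tau+C\varepsilon\le C$, it is equivalent to $x$ for any choice of $\tau$.

Put $W_\tau=\sum_{t\ge\tau}\hat vx_t$. Summing the bounds on $z,\eta,d$ gives, for a constant $C_1>1$,

$$\sum_0^\infty\hat vy_t\le1-W_\tau+C_1(W_\tau-W_{\tau+L})+C\varepsilon.\tag{8}$$

Consider the times $\tau=N+jL\le2N-L$. If one of them has $C_1(W_\tau-W_{\tau+L})\le W_\tau$, choose it. Otherwise $W_{\tau+L}\le(1-1/C_1)W_\tau$ at all of them, so $W_\tau$ is negligible at the last; choose that one. In both cases (8) exceeds one by at most a negligible amount. ||

## 4. THE RATE OF APPROXIMATION

This section applies theorem 1 to the $T$ period problem.

**Theorem 2:** Assume II, III and IV. There are $\rho<1$ and $c>0$, independent of $s$, such that the following hold.

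(i) For each $s\in\operatorname{dom}V$ there are $C$ and states $s^T$ with

$$|s^T-s|\le C\rho^T,\qquad V(s)\le V^T(s)\le V(s^T)+C\rho^T.$$

(ii) For each compact subset $\Omega$ of the relative interior of $\operatorname{dom}V$ there is $C$ with

$$0\le V^T(s)-V(s)\le C\rho^T\qquad(s\in\Omega,\ T\ge1).$$

Moreover, for every optimal solution $x^T$ of the $T$ period problem at $s\in\Omega$, there is a program $y$ from $s$ with value at least $V(s)-C\rho^T$ and with $\alpha^t|y_t-x_t^T|\le C\rho^T$ for $t\le cT$.

(iii) For each $s$ outside the closure of $\operatorname{dom}V$ there is $C$ with $V^T(s)\le-\rho^{-T}/C$ for large $T$.

**Proof:** Take $u(A-\alpha K)=p+v$ with $v>0$. Both $\alpha$-convergent programs and feasible $T$ period solutions satisfy

$$(A-\alpha K)\sum_t\alpha^tx_t=s+\frac{\alpha b}{1-\alpha}.\tag{1}$$

Put $\hat v=(v,1)$ and $U(s)=us+(\alpha ub+1)/(1-\alpha)$. By (1), an $\alpha$-convergent program $y$ from $s$ has value

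$$U(s)-\sum_0^\infty\alpha^t(vy_t+1).\tag{2}$$

Thus $V$ is finite and concave on $\operatorname{dom}V$. Replacing the tail of $y$ by $\sum_{t\ge T}\alpha^{t-T}y_t$ shows that $V^T\ge V$.

By (1) again, a feasible $T$ period problem is bounded, and any optimal solution $x^T$ satisfies

$$M:=\sum_{t<T}\alpha^t(vx_t^T+1)\le U(s)-V^T(s).\tag{3}$$

Apply theorem 1 to $(x^T_t,1)$, $t<T$. The last coordinate of the resulting solution is a constant $h$ with $|h-1|\le CM\rho^T$. If $CM\rho^T\le1/2$, division by $h$ gives an $\alpha$-convergent program $y'$ from a state $s'$ with

$$|s'-s|\le C(1+|s|)M\rho^T.\tag{4}$$

If $s$ is outside the closure of $\operatorname{dom}V$, (4) forces $M\rho^T$ to stay away from zero. Then (3) gives (iii).

For (i) and (ii), bounded $T$ can be absorbed in $C$, so let $T$ be large. Let $s$ range over a bounded set on which $V$ is bounded below. Then $M\le C$ by (3). Theorem 1, (2) and (3) give

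$$|s'-s|\le C\rho^T,\qquad \sum_0^\infty\alpha^tpy'_t\ge V^T(s)-C\rho^T,\qquad \alpha^t|y'_t-x_t^T|\le C\rho^T\ \ (t\le cT).\tag{5}$$

This proves (i).

For (ii), choose $r>0$ so that the closed $r$-neighbourhood of $\Omega$ in the affine hull of $\operatorname{dom}V$ lies in the relative interior. The concave function $V$ is bounded on this neighbourhood. If $s'=s$, take $y=y'$. Otherwise put $s''=s+r(s-s')/|s-s'|$. Then

$$s=(1-\delta)s'+\delta s'',\qquad 0<\delta\le C\rho^T.$$

Choose a program $y''$ from $s''$ with value at least $V(s'')-1$. By (2), $\sum\alpha^t|y''_t|\le C$. The program $y=(1-\delta)y'+\delta y''$ starts from $s$ and satisfies the last two estimates in (5). Its value is at most $V(s)$, which proves (ii). ||

The next theorem makes none of the assumptions I–IV.

**Theorem 3:** Fix $m,n,b,\alpha$. For Lebesgue almost every $(A,K,p)$ there is $\rho<1$ such that

$$0\le V^T(s)-V(s)=O(\rho^T)$$

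at every interior point $s$ of $\operatorname{dom}V$ where $V$ is finite. In particular, this holds at almost every $s$ where $V$ is finite.

**Proof:** Define

$$Y=\{y\ge0:\ ey=1,\ (A-\lambda K)y=0\text{ for some }0\le\lambda\le\alpha\},$$

and let $\Pi$ be the convex cone of those $p$ with $py\le0$ on $Y$. Discard the data for which IV\* fails, or some set of at most $m$ columns of $A$ is dependent, or $p$ is on the boundary of $\Pi$. These sets are semialgebraic, and they are null by proposition 2 and Fubini's theorem.

Suppose $V$ is finite at an interior point $s$. Let $y\in Y$ correspond to some $\lambda>0$. For small $\varepsilon>0$ there is a program from $s-\varepsilon Ay$ with value above $-\infty$. Adding $\varepsilon\lambda^{-t}y$ gives a program from $s$, whose value is $+\infty$ if $py>0$. (This is the construction of [6], proposition 3.) Hence $py\le0$.

If $y\in Y$ corresponds to $\lambda=0$, the columns of $A$ in its support have rank $m$. Then $y$ is a limit of elements of $Y$ with $\lambda>0$, and again $py\le0$.

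Thus $p$ lies in $\Pi$, and therefore in its interior. So $py<0$ on $Y$, and linear programming duality gives II and III. Proposition 1 and theorem 2 now apply. The last claim follows because the boundary of a convex set is null. ||

## 5. LOWER BOUNDS

This section shows that the geometric order cannot be improved and that IV cannot simply be omitted. In each example, $(A-\lambda K)x=0$ and $x\ge0$ force $x=0$ for $0\le\lambda\le\alpha$. Hence II and III hold by Gordan's theorem. The initial state is always interior to $\operatorname{dom}V$.

**Example 1: geometric error on an open set.** Fix $1<a<1/\alpha$ and $s>1/(a-1)$. Take any data sufficiently near

$$A=(1,1),\quad K=(a,0),\quad b=-1,\quad p=(0,1).$$

Scale the columns so that $A=(1,1)$, and write $K=(k_1,k_2)$. Let $y_t$ be the second component of $x_t$. By (4:1), both objectives equal the same affine function of $s$ plus the same positive multiple of $\sum\alpha^ty_t$.

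Put $\omega=1-k_2/k_1$, $s^*=-b/(k_1-1)$ and $\bar s=-\alpha b/(1-\alpha)$, so that $0<\bar s<s^*<s$. The states satisfy

$$s_t-s^*=k_1^t\Big(s-s^*-\omega\sum_{j<t}k_1^{-j}y_j\Big).$$

In a program all $s_t$ are nonnegative, so $\omega\sum\alpha^ty_t\le s-s^*$. In the $T$ period problem, for large $T$, one may take

$$\omega y_0=s-s^*+k_1^{-T}(s^*-\bar s),\qquad y_t=0\ \ (t\geq1),\qquad x_T=0.$$

Therefore $V^T(s)-V(s)\ge ck_1^{-T}$. For any fixed $\alpha$, the ratio $1/k_1$ can be arbitrarily close to one.

The remaining examples use the following observation. Suppose a bounded sequence satisfies the equations (0:1). If $x_t\ge0$ for $t<T$ and $\sum_{t\ge T}\alpha^{t-T}x_t\ge0$, then these vectors form a feasible $T$ period solution with the same value.

**Example 2: iterated logarithms with rational data.** Let $\alpha=1/2$, $b=0$ and $l\ge1$. The nonnegative variables $y^j,z^j,w^j$, $1\le j\le l$, satisfy

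$$y^j_t-z^j_t=2^{1-j}y^j_{t-1},\qquad w^j_t+y^j_t=2^{1-j}w^j_{t-1}+y^{j-1}_{t-1},$$

where $y^0=0$. At $t=0$ the right sides are $-1$ and $1$. The reward is $y^l_t$.

If $y^{j-1}=0$ in a program, then $2^{(j-1)t}y^j_t$ is nondecreasing and summable, so $y^j=0$. Hence $V=0$ near the initial state.

Now put $y^j_t=\varepsilon_j2^{(1-j)t}$, where

$$1/\varepsilon_1=T+2,\qquad 1/\varepsilon_j=1+2\log_2(1/\varepsilon_{j-1}),$$

and determine the other variables from the equations. All $z^j_t$ are nonnegative. The sequence $w^1_t=1-(t+1)\varepsilon_1$ is nonnegative before $T$, and its discounted tail from $T$ is zero.

For $j\ge2$ one has $w^j_0\ge0$, and for $t\ge1$

$$2^{(j-1)t}w^j_t\ge1-(t+1)\varepsilon_j+2^t\varepsilon_{j-1}.$$

This is nonnegative if $(t+1)\varepsilon_j\le1$. Otherwise $2^t\varepsilon_{j-1}\ge2^{t/2}\ge(t+1)/2\ge(t+1)\varepsilon_j$, and it is again nonnegative.

Thus $V^T-V\ge\varepsilon_l$, which has order $1/(\log\cdots\log T)$ with $l-1$ logarithms.

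**Example 3: arbitrarily slow convergence.** Irrational rotations are a standard source of nonpolyhedral feasible sets; see [1]. Let $\Theta$ rotate the plane through $\pi\vartheta/2$, with $\vartheta\in(1,2)$ irrational, and let $\alpha=1/2$. The variables are $z',z'',w',w''\in\mathbb R^2_+$. With $z=z'-z''$ and $w=w'-w''$, require

$$z'_t+z''_t=e,\qquad w'_t+w''_t=0,\qquad z_t-w_t=\Theta z_{t-1}.$$

At $t=0$ the right sides are $2e,2e,0$. The reward is $ew_t/\sqrt2$. The points $\Theta^tz_0$, $t\ge1$, must stay in $[-1,1]^2$. So $z_0$ ranges over the unit disc, and $V=1$.

Suppose $|\vartheta-j/q|<1/(4qT)$, with $j$ an integer and $q$ odd. Take $z_0$ in the direction $e$, with Euclidean length $1/\cos(\pi/(8q))$. Through time $T$ its orbit makes an angle of at least $\pi/(8q)$ with both axes, and so stays in the square. The discounted tail $(I-\Theta/2)^{-1}z_T$ has length at most 2, so the tails of $z'$ and $z''$ are nonnegative. Hence

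$$V^T-V\ge\frac1{\cos(\pi/(8q))}-1\ge\frac1{13q^2}.$$

Given any sequence $\varepsilon_T\to0$, choose $T_q\ge q$ with $\varepsilon_{T_q}\le1/(13q^2)$. By Baire's theorem, some irrational $\vartheta\in(1,2)$ admits such an approximation, with $T=T_q$, for infinitely many odd $q$. For that problem $V^T-V\ge\varepsilon_T$ infinitely often.

## 6. APPENDIX

Four lemmas on difference equations were used in sections two and three. Recall the Smith form $R=U[\Delta\ \ 0]W$, where $U,W$ are unimodular and $\Delta$ is diagonal. The modes of $R$ are the roots of $\det\Delta$.

**Lemma 1:** Suppose $R$ has no mode of modulus one. There are $C$ and $\lambda_0<1$ such that, whenever $\lambda_0\le\lambda\le1$, $\tau\ge0$ and $|f_t|\le\lambda^{|t-\tau|}$, the equation $R(\sigma)x=f$ has a solution with $|x_t|\le C\lambda^{|t-\tau|}$.

**Proof:** The Smith form gives a rational right inverse of $R$ without poles on the unit circle. Its Laurent coefficients there satisfy $|G_j|\le C\lambda_0^{2|j|}$ for some $\lambda_0<1$. Put $x_t=\sum_jG_jf_{t+j}$, with $f$ zero at negative times. Then $R(\sigma)x=f$, and the bound follows from $|f_{t+j}|\le\lambda^{|t-\tau|}\lambda_0^{-|j|}$. ||

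**Lemma 2:** Suppose $H$ has no mode of modulus one, and $H(1)\zeta=0$ with $\zeta>0$. For each $\lambda<1$ sufficiently close to one, there is $C$ such that for all $\tau\ge0$:

(i) $H$ has a solution $\eta$ with $\lambda^{|t-\tau|}e\le\eta_t\le C\lambda^{|t-\tau|}e$;

(ii) for every solution $w$ there is a solution $w1_{t<\tau}+d$ with $0\le d_t\le C[w]_\tau\lambda^{|t-\tau|}e$.

**Proof:** Since $H(1)\zeta=0$, applying $H(\sigma)$ to $\lambda^{|t-\tau|}\zeta$ leaves a residual of size at most $C(1-\lambda)\lambda^{|t-\tau|}$, with $C$ independent of $\lambda\ge\lambda_0$. Lemma 1 removes it with a correction of the same order. For $\lambda$ near one, the corrected sequence lies between $\frac12\lambda^{|t-\tau|}\zeta$ and $2\lambda^{|t-\tau|}\zeta$. Scaling gives (i).

The residual of $w1_{t<\tau}$ vanishes outside $\tau-L\le t<\tau$. It equals minus the residual of $w1_{t\ge\tau}$, so it is at most $C[w]_\tau$. Remove it by lemma 1, and add $C[w]_\tau\eta$ to make the correction nonnegative. ||

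**Lemma 3:** Let $g$ be a polynomial row with $g(1)>0$. There are $C$ and $\lambda<1$ such that, for every sequence $x$, with $f=g(\sigma)x$, and all $0\le t\le N$,

$$|x_t|\le C\Big(\lambda^t[x]_0+\lambda^{N-t}[x]_N+\sum_{j=0}^N\lambda^{|t-j|}\big(f_j^++|x_j^-|\big)\Big).$$

**Proof:** Write $g(\mu)=g(1)+(\mu-1)h(\mu)$ and $r=h(\sigma)x$. Since $g(1)>0$,

$$c|x_j|\le f_j^++C|x_j^-|+r_j-r_{j+1}.$$

Multiply by $\omega_j=\lambda^{|t-j|}$, with $\lambda\ge1/2$, and sum over $0\le j\le N$. The terms in $r$ become

$$\omega_0r_0-\omega_Nr_{N+1}+\sum_1^N(\omega_j-\omega_{j-1})r_j.$$

Both $|r_j|$ and $|r_{j+1}|$ are at most $C[x]_j$, and $|\omega_j-\omega_{j-1}|\le2(1-\lambda)\omega_j$. The displayed expression is therefore at most

$$C\omega_0[x]_0+C\omega_N[x]_N+C(1-\lambda)\sum_0^N\omega_j|x_j|,$$

with $C$ independent of $\lambda$. For $\lambda$ near one, the last term is absorbed on the left. Since $\omega_t=1$, the result follows. ||

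**Lemma 4:** Suppose a family satisfies $|x_t|\le C\gamma^t$ and $(R(\sigma)x)_t=0$ for $t\le cT$. For every $\gamma'>\gamma$, it is equivalent to a family of solutions of $R$ with rate $\gamma'$.

**Proof:** Polynomial operators preserve rates and smallness, so it suffices to treat the components of $W(\sigma)x$. Put $N=\lfloor cT/2\rfloor$. Set the components that correspond to zero columns of $[\Delta\ \ 0]$ equal to zero after time $N$.

Each other component agrees, through time $3N/2$, with an exact solution of its scalar recurrence. Split that solution as $w'+w''$, where $w'$ belongs to the roots of modulus at most $\gamma$ and $w''$ to the rest. The initial values are bounded, so $w'$ has rate $\gamma'$.

The projection onto $w''$ is a fixed polynomial in $\sigma$, so $[w'']_N\le C\gamma^N$. Running its recurrence backwards gives $|w''_t|\le C\gamma^N\beta^{t-N}$ for $t\le N$, with a fixed $\beta>\gamma$. Hence $w''$ is small. Discard it and apply $W^{-1}(\sigma)$. ||
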